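# The Price of Prudence in Language Identification from Inaccurate Texts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that one error in the data is enough to make prudence a restriction on language learning, and it measures that restriction in the Turing degrees.

A learner is *prudent* if it can learn every language that it ever proposes. On accurate texts, prudence costs nothing for explanatory identification (Fulk), behaviorally correct identification (Kurtz and Royer), or vacillatory identification (Jain and Sharma). We consider texts with finitely many intrusions (*noisy* texts), omissions (*incomplete* texts), or both (*imperfect* texts). The learner must still name its target exactly, and a prudent learner must learn its own conjectures from the same kind of text. All three theorems then fail.

For every fixed bound $a\ge1$ on the number of errors, we determine the oracles $A$ such that each class learnable by a machine has a prudent $A$-recursive learner. On incomplete texts, the condition is $A\ge_T\emptyset'$ for explanatory and vacillatory identification, and $A\ge_T\emptyset''$ for behaviorally correct identification. On noisy and imperfect texts, it is $A\ge_T\emptyset'''$ for all three criteria. When the number of errors is finite but unbounded, we obtain the exact condition among oracles that compute the halting problem. The thresholds there are the second, third and fourth jumps.

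## 1 Introduction

In Gold's model of language acquisition [Gol67], a language is a recursively enumerable (r.e.) set and a grammar is a program that accepts it. A learner reads a *text*, that is, a listing of the language, and proposes a grammar after each item. Success may mean settling on one correct grammar (**Ex**), on at most $b$ correct grammars ($\mathbf{Fex}_b$), or merely proposing correct grammars from some point on (**Bc**) [OW82, CL82, Cas99].

According to the "prestorage" view of acquisition, the child comes equipped with a list of grammars for the learnable languages and uses experience to choose among them. To study this view, Osherson, Stob and Weinstein [OSW82] called a learner *prudent* if it can learn everything it proposes. They asked whether this requirement reduces learning power. It does not for **Ex** [Ful90], for **Bc** [KR88], or for $\mathbf{Fex}_b$ [JS95]. For **Bc**, the prudent learner can even be found effectively [JSY07]. These theorems suggest that prestorage places no constraint on natural languages beyond learnability itself.

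All of them assume accurate texts. A child, however, may hear an ungrammatical sentence or never hear some grammatical one. The standard models of this are $a$-*noisy*, $a$-*incomplete* and $a$-*imperfect* texts [OSW86, FJ96]. They contain, respectively, at most $a$ intrusions, at most $a$ omissions, and at most $a$ errors of either kind. The value $a=*$ permits any finite number of errors.

We show that prudence restricts each of the three criteria on each of these kinds of text, for every $a\ne0$. For finite $a$, a class of finite languages already witnesses the restriction.

We then ask how much noncomputable information a prudent learner needs in order to match the unrestricted machines. The following table gives the least $\ell$ for which the oracle $\emptyset^{(\ell)}$ always suffices. Here $a$ is any positive integer.

| Texts | **Ex** and every $\mathbf{Fex}_b$ | **Bc** |
|---|:-:|:-:|
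| accurate [Ful90, JS95, KR88] | 0 | 0 |
| $a$-incomplete | 1 | 2 |
| $a$-noisy, $a$-imperfect | 3 | 3 |
| $*$-imperfect | 2 | 3 |
| $*$-noisy | 3 | 3 |
| $*$-incomplete | 3 | 4 |

*Table 1. The number of jumps that prudence requires.*

For finite $a$, an oracle suffices if and only if it computes $\emptyset^{(\ell)}$. In the last three rows, we prove the same equivalence for oracles that compute $\emptyset'$.

The lower bounds concern the prestored list itself, however the learner chooses from it. For example, there is a class that a machine **Ex**-identifies despite one intrusion and that has the following property. If a list of grammars covers the class, and its languages are learnable despite one intrusion by any function whatever, then every enumeration of the list computes $\emptyset'''$.

The proofs for accurate texts absorb failed conjectures into extra languages that are harmless to learn. On inaccurate texts, a class can be packed so tightly that no language containing a given finite set can be added to it. Intrusions then cost more than boundedly many omissions. Only finitely many omissions can disturb a given finite piece of evidence, whereas infinitely many different intrusions can follow it.

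We use the locking sequences of Blum and Blum [BB75], their vacillatory form [Cas99, JS95], and Angluin's tell-tale sets [Ang80]. Stephan [Ste97] relates a different model of noise to oracles, and Stephan and Terwijn [ST99] study the oracles needed for universal learning from accurate texts. We know of no earlier treatment of prudence on inaccurate texts.

Section 2 fixes the definitions, and Section 3 states and proves the main theorem.

## 2 Preliminaries

### 2.1 Notation

We follow [Rog67] for recursion theory. We write $N=\{0,1,\ldots\}$ and $N^+=N-\{0\}$. The expression $\mathrm{card}(X)\le *$ says that $X$ is finite. Tuples are coded by recursive bijections $\langle\cdot,\ldots,\cdot\rangle$, and finite sets are given by canonical indices.

The language accepted by grammar $e$ is $W_e$, and $W_{e,s}$ is the finite part of it enumerated by stage $s$. Grammars never have access to an oracle. We write $K=\emptyset'$ for the halting problem, $\emptyset^{(n)}$ for the $n$-th jump, and $\oplus$ for the join.

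By Post's theorem, a set is $\Sigma_{n+1}$ if and only if it is r.e. in $\emptyset^{(n)}$. Induction on $n$ gives the following consequence.

$$\text{If a $\Pi_n$-complete set is r.e. in $A$, then } \emptyset^{(n)}\le_T A. \tag{1}$$

Fix recursive functions $f$ and $g$ such that each $Q_n$ below is $\Pi_n$-complete:

$$Q_1=N-K,\qquad Q_2=\{i: W_i\text{ is infinite}\},$$
$$Q_3=\{i:(\forall x)[W_{f(i,x)}\text{ is finite}]\},\qquad Q_4=\{i:(\forall x)(\exists y)[W_{g(i,x,y)}\text{ is infinite}]\}.$$

### 2.2 Learners and Inaccurate Texts

Let SEQ be the set of finite sequences from $N\cup\{\#\}$, where $\#$ is a pause. The set of numbers occurring in $\sigma$ is $\mathrm{content}(\sigma)$. We say that $\sigma$ is *over* $X$ if $\mathrm{content}(\sigma)\subseteq X$, and we write $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$. A *text* for $X$ is an infinite sequence $T$ with content $X$. Its first $n$ terms form $T[n]$.

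**Definition 1** A *learner* is any function from SEQ to $N$. A *machine* is a recursive learner.

**Definition 2** (After [OSW86, FJ96]) For each $a\in N^+\cup\{*\}$ there are three *environments*. A set $X$ is a *version* of the language $L$

(a) in $\mathbf{Noi}^a$, if $L\subseteq X$ and $\mathrm{card}(X-L)\le a$;

(b) in $\mathbf{Inc}^a$, if $X\subseteq L$ and $\mathrm{card}(L-X)\le a$;

(c) in $\mathbf{Imp}^a$, if $\mathrm{card}((X-L)\cup(L-X))\le a$.

The environment is *bounded* if $a\neq *$. Two languages *collide* if they have a common version.

The members of $X-L$ are *intrusions* and those of $L-X$ are *omissions*. Deleting intrusions from a version leaves a version.

We let $p$ and $q$ denote the numbers of intrusions and omissions that the environment permits. Thus $(p,q)$ is $(a,0)$, $(0,a)$ and $(a,a)$ in the three cases. In a bounded environment,

$$\text{if $L$ and $L'$ collide, then } \mathrm{card}(L-L')\le p+q\le 2a. \tag{2}$$

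A version $X$ of $W_e$ is *named* by $e$ and the finite sets $X-W_e$ and $W_e-X$. The oracle $K$ decides which triples are names, and a grammar for $X$ can be computed from a name. Quantifiers over versions are understood as quantifiers over names.

### 2.3 Language Identification Criteria

**Definition 3** Let $E$ be an environment and let $b\in N^+\cup\{*\}$.

(a) $\mathbf M$ $\mathbf{Fex}_b$-*identifies $L$ in $E$* if, for every text $T$ for a version of $L$, there is a set $P$ of grammars for $L$ such that $\mathrm{card}(P)\le b$ and $\mathbf M(T[n])\in P$ for almost all $n$. We write **Ex** for $\mathbf{Fex}_1$.

(b) $\mathbf M$ **Bc**-*identifies $L$ in $E$* if, for every text $T$ for a version of $L$, we have $W_{\mathbf M(T[n])}=L$ for almost all $n$.

(c) For any of these criteria $I$, we let $[E,I]$ be the collection of classes $\mathcal L$ such that some machine $I$-identifies every member of $\mathcal L$ in $E$.

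Clearly $[E,\mathbf{Ex}]\subseteq[E,\mathbf{Fex}_b]\subseteq[E,\mathbf{Fex}_*]\subseteq[E,\mathbf{Bc}]$. We omit "in $E$" when the environment is understood.

## 3 Prudence and Inaccurate Texts

**Definition 4** (After [OSW82]) A learner $\mathbf M$ is *$I$-prudent in $E$* if it $I$-identifies $W_{\mathbf M(\sigma)}$ in $E$ for every $\sigma\in\mathrm{SEQ}$.

The known results concern accurate texts, where the only version of $L$ is $L$ itself.

**Theorem 1** [Ful90, KR88, JS95] *Let $I$ be $\mathbf{Fex}_b$ or $\mathbf{Bc}$. On accurate texts, every class $I$-identified by a machine is $I$-identified by an $I$-prudent machine.*

Our lower bounds use only the list of grammars available to a learner.

**Definition 5** A set $S\subseteq N$ is a *store* for $\mathcal L$ in $E$ if $\mathcal L\subseteq\{W_e:e\in S\}$ and some learner, not necessarily recursive, **Bc**-identifies every $W_e$ with $e\in S$ in $E$.

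If an $A$-recursive learner prudently identifies $\mathcal L$ under any of our criteria, then its range is an $A$-r.e. store for $\mathcal L$.

Three lemmas prepare the main theorem. For a learner $\mathbf M$ and a sequence $\sigma$ over $X$, put

$$\mathrm{out}(\sigma,X)=\{\mathbf M(\tau):\sigma\subseteq\tau\text{ and $\tau$ is over }X\}.$$

This set can only shrink when $\sigma$ is extended or $X$ is reduced. If $\mathbf M$ is a machine, it is r.e. uniformly in $\sigma$ and a grammar for $X$.

We say that $\sigma$ *locks $L$ on $X$* if $\sigma$ is over $X$ and every member of $\mathrm{out}(\sigma,X)$ is a grammar for $L$. For a machine this is a $\Pi_2$ condition. The lock is *finite* if $\mathrm{out}(\sigma,X)$ is finite.

**Lemma 1** (Based on [BB75, Cas99]) *Suppose $\mathbf M$ $\mathbf{Bc}$-identifies $L$, $X$ is a version of $L$, and $\sigma$ is over $X$. Then some extension of $\sigma$ locks $L$ on $X$. In particular, $\mathrm{out}(\sigma,X)$ contains a grammar for $L$. If $\mathbf M$ $\mathbf{Fex}_*$-identifies $L$, the lock can be chosen finite.*

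*Proof.* Suppose no extension locks $L$ on $X$. Starting from $\sigma$, alternately append the next term of a fixed text for $X$ and extend over $X$ to a sequence on which $\mathbf M$ is wrong. This produces a text for $X$ on which $\mathbf M$ is wrong infinitely often, a contradiction.

If no extension of the resulting lock is a finite lock, the same construction can force a new output at each step. This contradicts $\mathbf{Fex}_*$-identification. ∎ (Lemma 1)

**Definition 6** A class $\mathcal L$ *crowds* a language $H$ if $H$ has a version $X$ with the following property. For every finite $D\subseteq X$, some member of $\mathcal L-\{H\}$ has a version $X'$ with $D\subseteq X'\subseteq X$.

In particular, $\mathcal L$ crowds $H$ if $H$ collides with a member of $\mathcal L-\{H\}$.

**Lemma 2** (Based on [Ang80]) *If $\mathcal L$ crowds $H$, then no learner $\mathbf{Bc}$-identifies all of $\mathcal L\cup\{H\}$. Hence no store for $\mathcal L$ contains a grammar for $H$.*

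*Proof.* Suppose some learner does. Take $X$ as in Definition 6, and let $\sigma$ lock $H$ on $X$. Choose $G\in\mathcal L-\{H\}$ with a version $X'$ such that $\mathrm{content}(\sigma)\subseteq X'\subseteq X$. By Lemma 1, $\mathrm{out}(\sigma,X')$ contains a grammar for $G$. But all its members are grammars for $H$. ∎ (Lemma 2)

The next lemma says that finitely many locks take care of all bounded sets of omissions.

**Definition 7** Suppose $q$ is finite. A finite set $B\subseteq L$ is an *anchor* for $L$ (with respect to $\mathbf M$) if, for every $G\subseteq B$ with $\mathrm{card}(G)\le q$, some sequence $\sigma_G$ over $B-G$ locks $L$ on $L-G$.

**Lemma 3** *Suppose $q$ is finite and $\mathbf M$ $\mathbf{Bc}$-identifies $L$. Then $L$ has an anchor, which may be taken to be $L$ if $L$ is finite. If $\mathbf M$ $\mathbf{Fex}_*$-identifies $L$, all the locks $\sigma_G$ can be chosen finite.*

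*Proof.* For each $G\subseteq L$ with $\mathrm{card}(G)\le q$, choose $\rho_G$ that locks $L$ on $L-G$, taking a finite lock in the $\mathbf{Fex}_*$ case. If $L$ is finite, these locks show that $L$ is an anchor.

In general, let $\mathcal T$ be the least family that contains $\emptyset$ and satisfies the following: if $G\in\mathcal T$, $\mathrm{card}(G)<q$ and $x\in\mathrm{content}(\rho_G)$, then $G\cup\{x\}\in\mathcal T$. This family is finite. Put
$$B=\bigcup_{G\in\mathcal T}\mathrm{content}(\rho_G).$$

Given $G\subseteq B$ with $\mathrm{card}(G)\le q$, take a maximal $G'\in\mathcal T$ with $G'\subseteq G$. Suppose $x\in G\cap\mathrm{content}(\rho_{G'})$. Then $x\notin G'$, so $\mathrm{card}(G')<q$ and $G'\cup\{x\}\in\mathcal T$, contrary to maximality. Thus $\rho_{G'}$ is over $B-G$. Since $L-G\subseteq L-G'$, it locks $L$ on $L-G$. ∎ (Lemma 3)

We can now state the main theorem.

**Theorem 2** *Let $E$ be an environment, let $I$ be $\mathbf{Fex}_b$ or $\mathbf{Bc}$, and let $\ell$ be the corresponding entry of Table 1.*

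(a) *Every class in $[E,I]$ is $\mathbf{Ex}$-identified in $E$ by a $\emptyset^{(\ell)}$-recursive learner that is $\mathbf{Ex}$-prudent in $E$.*

(b) *There is a class $\mathcal L\in[E,I]$ with the following property. Whenever $\mathcal L$ has an $A$-r.e. store in $E$, we have $\emptyset^{(\ell)}\le_T A$ if $E$ is bounded, and $\emptyset^{(\ell)}\le_T A\oplus K$ if $E$ is unbounded.*

**Corollary 1** *Suppose that $E$ is bounded or that $A\ge_T K$. Then every class in $[E,I]$ is $I$-identified in $E$ by an $I$-prudent $A$-recursive learner if and only if $A\ge_T\emptyset^{(\ell)}$.*

Since $\ell\ge1$ in bounded environments and $\ell\ge2$ in unbounded ones, we also have the following.

**Corollary 2** *In every environment $E$, some class in $[E,\mathbf{Ex}]$ has no r.e. store. No machine identifies this class prudently under any of the criteria.*

### 3.1 Proof of Theorem 2(a)

A constant learner is prudent, so we may assume that the given class $\mathcal L$ is nonempty. Fix a machine $\mathbf M$ that $I$-identifies $\mathcal L$. Locks, anchors and the sets $\mathrm{out}(\sigma,X)$ all refer to $\mathbf M$. It suffices to treat $I=\mathbf{Fex}_*$ and $I=\mathbf{Bc}$.

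#### 3.1.1 Bounded Incompleteness

Here $E=\mathbf{Inc}^a$ with $a$ finite. Given a finite set $B$ and a language $H\supseteq B$, say that $X$ *fits* $(B,H)$ if $X\subseteq H$ and $\mathrm{card}(B-X)\le a$. Every version of $H$ fits $(B,H)$.

**Claim 1** *Let $A\ge_T K$. Suppose $A$ computes a sequence of pairs $(B_c,H_c)$, $c\in N$, where $B_c\subseteq H_c$ is finite and $H_c$ is given by a grammar. Suppose also that*

(i) *every $L\in\mathcal L$ equals some $H_c$, and*

(ii) *if a version of $L\in\mathcal L$ fits $(B_c,H_c)$, then $L=H_c$.*

*Then an $\mathbf{Ex}$-prudent $A$-recursive learner $\mathbf{Ex}$-identifies $\mathcal L$.*

*Proof.* Call $c$ *approved* if no version of $H_c$ fits $(B_d,H_d)$ for any $d<c$. If some version of $H_c$ fits $(B_d,H_d)$, then $H_c\cap H_d$ is such a version. So there is one exactly when
$$\mathrm{card}(H_c-H_d)\le a\quad\text{and}\quad\mathrm{card}(B_d-H_c)\le a.$$
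The negation of this condition is $K$-r.e. in the two pairs. Hence the approved numbers form an $A$-r.e. set. This set contains $0$. By (i) and (ii), it also contains, for each $L\in\mathcal L$, the least $c$ with $H_c=L$.

On $T[n]$, the learner finds the least $c\le n$ that is approved within $n$ steps and is such that $\mathrm{content}(T[n])$ fits $(B_c,H_c)$. It takes $c=0$ if there is none. It outputs the given grammar for $H_c$.

Let $c$ be approved, and let $T$ be a text for a version $X$ of $H_c$. For each $d\le c$ and all large $n$, $\mathrm{content}(T[n])$ fits $(B_d,H_d)$ if and only if $X$ does, that is, if and only if $d=c$. So the learner converges to the grammar for $H_c$. It uses only approved numbers, and is therefore prudent. ∎ (Claim 1)

**Claim 2** *Theorem 2(a) holds for $\mathbf{Inc}^a$ with $a$ finite.*

*Proof.* We construct sequences as in Claim 1.

*Case 1: $I=\mathbf{Bc}$.* The statement "$B$ is an anchor for $W_e$" is $\Sigma_3$. So $\emptyset''$ can list all the corresponding pairs $(B,W_e)$, and Lemma 3 gives (i).

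Suppose a version $X$ of $L\in\mathcal L$ fits $(B,W_e)$, and put $G=B-X$. Then $\sigma_G$ is over $X$, and $X\subseteq W_e-G$. Hence $\mathrm{out}(\sigma_G,X)$ consists of grammars for $W_e$. By Lemma 1 it contains a grammar for $L$. This gives (ii).

*Case 2: $I=\mathbf{Fex}_*$.* For a finite nonempty set $P$, write $V_P=\bigcap_{j\in P}W_j$. Consider the pairs $(B,P)$ of finite sets, with $P\neq\emptyset$, that satisfy these conditions:

1. $B\subseteq V_P$.
2. For each $G\subseteq B$ with $\mathrm{card}(G)\le a$, some $\sigma_G$ over $B-G$ has $\mathrm{out}(\sigma_G,V_P-G)\subseteq P$.
3. Either $W_j=B$ for all $j\in P$, or $\mathrm{card}(V_P-B)>a$.

These pairs form a $K$-r.e. set. To each we attach a language $H$ with $B\subseteq H\subseteq V_P$. Under the first alternative in condition 3, let $H=B$.

Under the second, let $y_0,y_1,\ldots$ enumerate $V_P-B$ without repetition. This list may be finite. The statement that all $W_j$ with $j\in P$ are equal is $\Pi_2$, so we can effectively find an r.e. set that is infinite exactly when the statement is true. The language $H$ consists of $B$ together with each $y_k$ such that this r.e. set has more than $k$ elements and $y_{k+a+1}$ exists.

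If the $W_j$ are equal and infinite, then $H$ equals them. Otherwise $H$ is finite and stays at least $a+1$ terms behind the list. Under either alternative in condition 3, we therefore have

$$H=W_j\text{ for all }j\in P,\qquad\text{or}\qquad \mathrm{card}(V_P-H)>a. \tag{3}$$

The oracle $K$ lists the resulting pairs $(B,H)$.

For (i), let $B$ be an anchor for $L\in\mathcal L$ with finite locks, choosing $B=L$ if $L$ is finite. Let $P$ be the union of the sets $\mathrm{out}(\sigma_G,L-G)$. Then $(B,P)$ satisfies conditions 1–3, and $H=L$.

For (ii), suppose a version $X$ of $L\in\mathcal L$ fits $(B,H)$, and put $G=B-X$. Then $\sigma_G$ is over $X$ and $\mathrm{out}(\sigma_G,X)\subseteq P$. By Lemma 1, $L=W_j$ for some $j\in P$. Consequently $V_P-H\subseteq L-X$, so $\mathrm{card}(V_P-H)\le a$. By (3), $H=L$. ∎ (Claim 2)

#### 3.1.2 The Other Environments

We use a relativized form of Angluin's learner [Ang80]. Let $S$ be a set of grammars, let $e\in S$, and let $X$ be a version of $W_e$. A finite set $Z\subseteq X$ is a *tell-tale for $(e,X)$ in $S$* if the following holds: whenever $e'\in S$ and $W_{e'}$ has a version $X'$ with $Z\subseteq X'\subseteq X$, we have $W_{e'}=W_e$.

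**Claim 3** *Let $A\ge_T K$, and let $S$ be an $A$-r.e. set containing a grammar for each member of $\mathcal L$. Suppose $A$ computes a tell-tale in $S$ for each $e\in S$ and each version $X$ of $W_e$. Then an $\mathbf{Ex}$-prudent $A$-recursive learner $\mathbf{Ex}$-identifies $\mathcal L$.*

*Proof.* Using $A$, list all triples $(e,X,Z)$ in which $e\in S$, $X$ is a version of $W_e$, and $Z$ is the computed tell-tale. On $T[n]$, find the earliest of the first $n$ triples with $Z\subseteq\mathrm{content}(T[n])\subseteq X$, and output its $e$. If there is none, output a fixed member of $S$.

Let $T$ be a text for a version $X'$ of $W_{e'}$, where $e'\in S$. The test for each triple converges to the truth value of $Z\subseteq X'\subseteq X$. The triple belonging to $(e',X')$ satisfies this condition. So the learner converges to the grammar of the earliest triple that does, and this is a grammar for $W_{e'}$. All outputs lie in $S$, so the learner is prudent. ∎ (Claim 3)

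We define $S$ by conditions on $L=W_e$. Two conditions will be used repeatedly.

**(W)** For every version $X$ of $L$, every $\sigma$ over $X$ and every number $x$, some $j\in\mathrm{out}(\sigma,X)$ satisfies $x\in W_j\Leftrightarrow x\in L$.

**(F)** For every version $X$ of $L$, every $\sigma$ over $X$ and every finite $P\supseteq\mathrm{out}(\sigma,X)$, some $j\in P$ has $W_j=L$.

In both, the restrictions on the universally quantified objects are decidable in $K$. The conclusion of (W) is $\Sigma_2$, so (W) is $\Pi_3$. The conclusion of (F) is $\Pi_2$, so (F) is $\Pi_2$. By Lemma 1, every member of $\mathcal L$ satisfies both. Moreover,

$$\text{if $L'$ satisfies (W) and some $\sigma$ locks $L$ on a version of $L'$, then $L'=L$.} \tag{4}$$

**Claim 4** *Theorem 2(a) holds in all the remaining environments.*

*Proof.* We apply Claim 3. Whenever we verify a tell-tale $Z$ for $(e,X)$, we write $L=W_e$. We let $L'$ be a language with a grammar in $S$ and a version $X'$ such that $Z\subseteq X'\subseteq X$, and we show that $L'=L$.

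*Case 1: $E$ is $\mathbf{Noi}^a$ with any $a$, or $\mathbf{Imp}^a$ with finite $a$.* Here $q$ is finite, and it suffices to treat **Bc**. Put $e$ in $S$ if $L$ satisfies (W), has an anchor, and satisfies the following condition.

**(R)** For every version $X$ of $L$, there is a $\sigma$ over $X$ such that no grammar in $\mathrm{out}(\sigma,X)$ accepts an element of $X-L$.

The finite set $X-L$ is part of the name of $X$, so the property required of $\sigma$ is decidable in $K$. Thus (R) is $\Pi_3$, and $S\le_T\emptyset'''$. By Lemmas 1 and 3, $S$ contains all grammars for members of $\mathcal L$.

Given $(e,X)$, use $\emptyset''$ to find an anchor $B$ and a sequence $\sigma$ as in (R). Put
$$Z=(B\cap X)\cup\mathrm{content}(\sigma).$$
Condition (W) for $L'$, applied to $X'$ and $\sigma$, shows that $L'$ is disjoint from $X-L$. Therefore $X''=X'\cap L$ arises from $X'$ by deleting intrusions, and is a version of $L'$. The set $G=B-X$ has at most $q$ elements, and $B-G\subseteq X''\subseteq L-G$. Hence $\sigma_G$ locks $L$ on $X''$. By (4), $L'=L$.

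*Case 2: $E=\mathbf{Imp}^*$.* For **Bc**, put $e$ in $S$ if $L$ satisfies (W) and some $\sigma$ locks $L$ on $L$. Then $S\le_T\emptyset'''$. For $\mathbf{Fex}_*$, put $e$ in $S$ if $L$ satisfies (F) and some $\sigma$ is a finite lock of $L$ on $L$. Then $S$ is $\Sigma_3$, and so is r.e. in $\emptyset''$. In both cases $S$ covers $\mathcal L$ by Lemma 1.

Take $Z=\emptyset$. Since $X'\subseteq X$, the set $L'-L$ is finite. Thus
$$X''=(L'\cap L)\cup\mathrm{content}(\sigma)$$
is a version of $L'$ contained in $L$, and $\sigma$ locks $L$ on $X''$. For **Bc**, (4) gives $L'=L$. For $\mathbf{Fex}_*$, apply (F) for $L'$ to $X''$, $\sigma$ and $P=\mathrm{out}(\sigma,L)$.

*Case 3: $E=\mathbf{Inc}^*$ and $I=\mathbf{Bc}$.* Put $e$ in $S$ if $L$ satisfies (W) and has a lock on each of its versions. This is a $\Pi_4$ condition, so $S\le_T\emptyset^{(4)}$, and $S$ covers $\mathcal L$. Given $(e,X)$, use $\emptyset''$ to find a $\sigma$ that locks $L$ on $X$, and put $Z=\mathrm{content}(\sigma)$. Then $\sigma$ locks $L$ on $X'$, and (4) applies.

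*Case 4: $E=\mathbf{Inc}^*$ and $I=\mathbf{Fex}_*$.* Call a sequence $\sigma$ over $X$ *minimal on $X$* if $\mathrm{out}(\sigma,X)$ is finite and equals $\mathrm{out}(\sigma',X)$ for all extensions $\sigma'$ of $\sigma$ over $X$. Put $e$ in $S$ if $L$ satisfies (W) and, for every version $X$ of $L$,

1. some $\sigma$ over $X$ has $\mathrm{out}(\sigma,X)$ finite, and
2. every sequence minimal on $X$ locks $L$ on $X$.

The first clause is $\Sigma_2$. Minimality and locking are both decidable in $\emptyset''$, so the second clause is $\Pi_3$. Hence $S$ is $\Pi_3$.

Members of $\mathcal L$ satisfy the first clause by Lemma 1. They satisfy the second because a minimal sequence can be extended to a lock without changing its set of outputs.

Finally, let $e\in S$ and let $X$ be a version of $L$. A sequence whose output set on $X$ has least finite size is minimal, and so locks $L$ on $X$. Tell-tales are therefore obtained as in Case 3. ∎ (Claim 4)

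Claims 2 and 4 prove part (a).

### 3.2 Proof of Theorem 2(b)

Say that a class *forces $Q$ over $C$* if $Q$ is r.e. in $A\oplus C$ whenever the class has an $A$-r.e. store. We force $Q_1$ over $\emptyset$, then $Q_2$ over $K$, and then $Q_3$ or $Q_4$ over $\emptyset''$, as far as each entry of Table 1 requires. At the end we combine the classes.

In a bounded environment, put $h=2a+1$. By (2), two languages do not collide if one has $h$ elements outside the other.

In descriptions of machines, $D$ is the content of the input and $n$ is its length. To "conjecture" a set is to output a grammar computed from its defining parameters. The output is arbitrary on inputs not covered by the description.

#### 3.2.1 The First Jump

Throughout this subsection, $E$ is bounded.

**Claim 5** *Every $K$-r.e. class of finite sets, no two of which collide, belongs to $[E,\mathbf{Ex}]$.*

*Proof.* The map that sends a finite set $D$ to the member of which it is a version is partial $K$-recursive. The machine runs this computation for $n$ steps, using the stage $n$ approximation to $K$. It conjectures the resulting finite set, or $\emptyset$ if there is no result. Versions of members are finite, so $D$ stabilizes, and the computation is eventually correct. ∎ (Claim 5)

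The next construction leaves a failed conjecture no learnable extension.

**Claim 6** *Let $Y\subseteq N^+$ be r.e. Call a set* marked *if it contains $0$ and at least $h$ elements of $Y$. There is a $K$-r.e. class $\mathcal F_Y$ of finite sets such that*

(i) *each member omits $0$ and contains at least $h$ elements of $Y$;*

(ii) *no two members collide; and*

(iii) *$\mathcal F_Y$ crowds every marked r.e. language.*

*Proof.* Using $K$, perform the following tasks one at a time in some recursive order. A number is *fresh* if it is positive and exceeds every element of every member chosen so far.

*Task $Z$, for each finite set $Z$.* If $Z$ is marked and collides with no earlier member, choose a fresh $w\notin Z$ and add $(Z-\{0\})\cup\{w\}$.

*Task $(e,Z)$, for each $e$ and each finite set $Z$.* If $Z$ is marked, $Z\subseteq W_e$, and $W_e$ contains a set $R$ of $h$ fresh numbers, choose such an $R$ and add $(Z-\{0\})\cup R$.

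All the tests are decidable in $K$, and (i) is immediate.

For (ii), consider first a member added by Task $Z$. The transposition of $0$ and $w$ fixes every earlier member and carries $Z$ to the new one. Collision is invariant under permutations of $N$, so the new member collides with no earlier one. A member added by Task $(e,Z)$ has $h$ elements outside each earlier member, so it too causes no collision.

For (iii), let $Z$ be finite and marked. It collides either with a member chosen before Task $Z$ or with the member that this task adds. In the latter case, a common version is $Z\cup\{w\}$ if $p>0$, and $Z-\{0\}$ if $q>0$. No member equals $Z$, since $0\in Z$. So $Z$ is crowded.

Now let $W_e$ be infinite and marked. For every finite marked $Z\subseteq W_e$, Task $(e,Z)$ adds a member $G$ with
$$Z-\{0\}\subseteq G\subseteq W_e-\{0\}.$$
If $q>0$, these sets $G$ satisfy Definition 6 for the version $W_e-\{0\}$. If $p>0$, their versions $G\cup\{0\}$ satisfy it for the version $W_e$. ∎ (Claim 6)

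**Claim 7** *In every bounded environment, some class of finite languages in $[E,\mathbf{Ex}]$ forces $Q_1$ over $\emptyset$.*

*Proof.* Divide the positive multiples of $3$ into consecutive blocks $Y_0,Y_1,\ldots$ of size $h$. Put $Y=\bigcup_{i\in K}Y_i$ and
$$\mathcal L=\mathcal F_Y\cup\{\{0\}\cup Y_i: i\notin K\}.$$
This class is $K$-r.e. For $i\notin K$, every other member has $h$ elements outside $\{0\}\cup Y_i$. So no two members collide, and Claim 5 applies.

If $i\in K$, every language containing $\{0\}\cup Y_i$ is marked, and hence is crowded by $\mathcal L$. By Lemma 2, every store $S$ satisfies
$$i\notin K\iff(\exists e\in S)[\{0\}\cup Y_i\subseteq W_e].$$
The right side is $A$-r.e. if $S$ is. ∎ (Claim 7)

#### 3.2.2 The Second Jump

The remaining constructions share some notation.

- Put $c_{i,s}=\langle0,i,s\rangle$. The $i$-th *column* is $C_i=\{c_{i,s}:s\in N\}$, and $C_i[m]=\{c_{i,s}:s<m\}$.
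- The numbers $d_{u,s}=\langle1,u,s\rangle$ are *tags*. In a bounded environment, put $t(u)=\{d_{u,s}:s<p+q\}$.
- The *home* of a finite set $D$ is the least $i$ that maximizes $\mathrm{card}(D\cap C_i)$. In descriptions of machines, $i$ always denotes the home of $D$.
- Put $J_e=\{s:W_{e,s+1}\ne W_{e,s}\}$. These sets are uniformly recursive, and $J_e$ is infinite if and only if $W_e$ is.

**Claim 8** *If $E$ is unbounded or $p>0$, some class in $[E,\mathbf{Ex}]$ forces $Q_2$ over $K$. If $E=\mathbf{Inc}^a$ with $a$ finite, some class in $[E,\mathbf{Bc}]$ does.*

*Proof.* Let $U_i=\{c_{i,s}:s\in J_i\}$.

*Case 1: $E$ is unbounded.* Take $\{U_i:i\in Q_2\}$. The machine that conjectures $U_i$ identifies this class.

Any two finite languages collide in $E$. So a store $S$ contains grammars for at most one finite language. Choose $m$ larger than its size, if there is one. Then

$$i\in Q_2\iff(\exists e\in S)[W_e\subseteq U_i\ \wedge\ \mathrm{card}(W_e)\ge m]. \tag{5}$$

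Since the $U_i$ are uniformly recursive, the bracketed condition is decidable in $K$.

*Case 2: $E$ is bounded and $p>0$.* For each finite set $F$ of at least $h$ elements from a single column, let $\widehat F=F\cup t(u)$, where $u$ is the canonical index of $F$. Take all the sets $\widehat F$ together with all $U_i$ for $i\in Q_2$.

If $F\not\subseteq F'$, then $\mathrm{card}(\widehat F-\widehat{F'})>p+q$. So no two sets $\widehat F$ collide. Since $p>0$, each version of $\widehat F$ retains at least one of the tags of $\widehat F$.

The machine conjectures $\widehat F$ if $D$ contains one of its tags and is a version of it. Otherwise it conjectures $U_i$. This identifies every $\widehat F$. A version of an infinite $U_i$ contains only finitely many tags. On a text for it, $D$ is eventually too large to be a version of any of the corresponding sets $\widehat F$. So the machine identifies $U_i$ as well.

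Adding $p$ of the tags of $\widehat F$ to $F$ gives a common version of $F$ and $\widehat F$. Thus no store contains a grammar for any such $F$, and (5) holds with $m=h$.

*Case 3: $E=\mathbf{Inc}^a$ with $a$ finite.* Let $\mathcal G_i$ be the image of $\mathcal F_{N^+}$ under the map $s\mapsto c_{i,s}$. Take
$$\{C_i:i\in Q_2\}\cup\bigcup_{i\notin Q_2}\mathcal G_i.$$
Every version of a member is a nonempty subset of one column.

The machine runs the procedure of Claim 5 for $\mathcal F_{N^+}$ inside column $i$, obtaining a finite set $G\subseteq C_i$. It outputs a grammar that accepts $G$ if $W_i=W_{i,n}$, and accepts $C_i$ otherwise. Such a grammar can be computed because $W_i\ne W_{i,n}$ is an r.e. condition. If $i\in Q_2$, all these grammars are for $C_i$. If $i\notin Q_2$, they are eventually for $G$. So the class is **Bc**-identified.

By Claim 6 and Lemma 2, every store $S$ satisfies
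$$i\in Q_2\iff(\exists e\in S)\big[C_i[h+1]\subseteq W_e\subseteq C_i\big].$$
Again $K$ decides the bracketed condition. ∎ (Claim 8)

#### 3.2.3 The Third and Fourth Jumps

**Claim 9**

(a) *If $E$ is bounded with $p>0$, or is $\mathbf{Noi}^*$ or $\mathbf{Inc}^*$, some class in $[E,\mathbf{Ex}]$ forces $Q_3$ over $\emptyset''$.*

(b) *Some class in $[\mathbf{Inc}^*,\mathbf{Bc}]$ forces $Q_4$ over $\emptyset''$.*

(c) *Some class in $[\mathbf{Imp}^*,\mathbf{Bc}]$ forces $Q_3$ over $\emptyset''$.*

*Proof.* Let $Q$ be the set to be forced. In each case the class consists of the columns $C_i$ with $i\in Q$, together with some auxiliary languages. We show that no store contains a grammar for $C_i$ when $i\notin Q$. Every store $S$ then satisfies
$$i\in Q\iff(\exists e\in S)[W_e=C_i],$$
and $\emptyset''$ decides the bracketed condition.

*Case 1: part (a), with $E$ bounded and $p>0$.* The auxiliary languages are
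$$G_{i,x,k}=C_i[h(\langle x,k\rangle+1)]\cup t(\langle i,x\rangle),\qquad k\le\mathrm{card}(W_{f(i,x)}).$$
Of any two, one has at least $h$ elements outside the other, so they do not collide. Each version of $G_{i,x,k}$ has home $i$ and meets $t(\langle i,x\rangle)$.

The machine looks for $x$ and $k\le\mathrm{card}(W_{f(i,x),n})$ such that $D$ meets $t(\langle i,x\rangle)$ and is a version of $G_{i,x,k}$. This is a finite search. It conjectures $G_{i,x,k}$ if the search succeeds, and $C_i$ otherwise.

This identifies the auxiliary languages. On a text for a version of $C_i$ with $i\in Q_3$, the home converges to $i$. After that, only finitely many $x$ are considered, and finitely many $k$ for each. Since $D$ grows without bound, the machine converges to $C_i$.

If $i\notin Q_3$, choose $x$ with $W_{f(i,x)}$ infinite, and let $R$ consist of $p$ tags from $t(\langle i,x\rangle)$. Then $C_i\cup R$ is a version of $C_i$. For arbitrarily large $m$, its subset $C_i[m]\cup R$ is a version of an auxiliary language. So $C_i$ is crowded.

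*Case 2: part (a), with $E=\mathbf{Noi}^*$.* Let $R_{i,x}=\{c_{i,\langle x,s\rangle}:s\in J_{f(i,x)}\}$. These sets are pairwise disjoint. The auxiliary languages are the infinite sets among $R_{i,x}\cup\{d_{i,x}\}$.

The machine conjectures $R_{i,x}\cup\{d_{i,x}\}$ if $d_{i,x}\in D$ and more than half of $D$ lies in $R_{i,x}$. If there is no such $x$, it conjectures $C_i$. This identifies the auxiliary languages. If $i\in Q_3$, a version of $C_i$ contains only finitely many tags, and every $R_{i,x}$ is finite. So the machine identifies $C_i$.

If $i\notin Q_3$, choose $x$ with $R_{i,x}$ infinite, and put $X=C_i\cup\{d_{i,x}\}$. For each finite $D\subseteq X$, the set $R_{i,x}\cup\{d_{i,x}\}\cup D$ is a version of an auxiliary language and lies between $D$ and $X$. So $C_i$ is crowded.

*Case 3: part (a), with $E=\mathbf{Inc}^*$.* Define
$$G_{i,x,k}=\{c_{i,s}: s\ge x\ \wedge\ (s<k\ \vee\ (\exists z)[s=\langle\langle x,k\rangle,z\rangle])\}.$$
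These sets are uniformly recursive, and each is infinite and omits infinitely many elements of $C_i$. The auxiliary languages are those with $k\le\mathrm{card}(W_{f(i,x)})$.

For a finite nonempty $D\subseteq C_i$, let $s_0$ and $s_1$ be the least and greatest $s$ with $c_{i,s}\in D$. Write $s_1=\langle\langle x,k\rangle,z\rangle$. Say that $D$ *points to* this pair $(x,k)$ if $x\le s_0$ and $D\subseteq G_{i,x,k}$. Two facts follow directly.

- On a text for a version of $G_{i,x,k}$, the content points to $(x,k)$ from some time on.
- On a text for a version of $C_i$, the pairs pointed to have bounded first coordinate, and each pair is pointed to only finitely often.

The machine conjectures $G_{i,x,k}$ if $D$ points to $(x,k)$ and $k\le\mathrm{card}(W_{f(i,x),n})$. Otherwise it conjectures $C_i$. The first fact shows that it identifies the auxiliary languages. If $i\in Q_3$, only finitely many $k$ pass the test for each $x$. The second fact then shows that it identifies $C_i$.

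If $i\notin Q_3$, there is an $x$ such that $G_{i,x,k}$ is auxiliary for every $k$. These languages lie inside the version $C_i-C_i[x]$ of $C_i$, and each finite subset of that version lies in one of them. So $C_i$ is crowded.

*Case 4: part (b).* Keep the sets $G_{i,x,k}$ of Case 3. Now let $G_{i,x,k}$ be auxiliary if $W_{g(i,x,y)}$ is finite for all $y\le k$.

If $D$ points to no pair, the machine conjectures $C_i$. If $D$ points to $(x,k)$, it outputs a grammar that accepts $G_{i,x,k}$ when
$$W_{g(i,x,y)}=W_{g(i,x,y),n}\quad\text{for all }y\le k,$$
and accepts $C_i$ otherwise. By the first fact, this **Bc**-identifies the auxiliary languages.

Suppose $i\in Q_4$. For each $x$, all but finitely many $k$ lead to grammars for $C_i$, whatever $n$ is. By the second fact, the machine **Bc**-identifies $C_i$.

If $i\notin Q_4$, there is an $x$ such that $G_{i,x,k}$ is auxiliary for every $k$. So $C_i$ is crowded as in Case 3.

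*Case 5: part (c).* Let $R_{i,x}=\{d_{\langle i,x\rangle,s}:s\in J_{f(i,x)}\}$. The auxiliary languages are the sets $C_i\cup R_{i,x}$ with $R_{i,x}$ infinite.

The machine takes the least $x$ that maximizes $\mathrm{card}(D\cap R_{i,x})$. It outputs a grammar that accepts $C_i\cup R_{i,x}$ if $R_{i,x}$ has an element greater than $n$, and accepts $C_i$ otherwise.

On a text for a version of an auxiliary language, $i$ and $x$ converge to the correct values, and the grammars are then correct. On a text for a version of $C_i$ with $i\in Q_3$, the value of $x$ converges because only finitely many tags occur. Since $R_{i,x}$ is finite, the grammars are eventually for $C_i$.

If $i\notin Q_3$, some $C_i\cup R_{i,x}$ is auxiliary. The class $\{C_i\}$ crowds it, since $C_i\cup D$ is a version of $C_i$ for every finite $D$. By Lemma 2, no store contains grammars for both languages. ∎ (Claim 9)

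#### 3.2.4 Combining the Classes

Fix $E$ and $I$. Let $\mathcal L_1$ be the class of Claim 7 if $E$ is bounded. Let $\mathcal L_2$ be the class of Claim 8 if $\ell\ge2$. Let $\mathcal L_3$ be the class of Claim 9 that forces $Q_\ell$ if $\ell\ge3$. Any class not specified here is empty. Comparison with Table 1 shows that each class exists and belongs to $[E,I]$.

Put $\pi_2(x)=3x+1$ and $\pi_3(x)=3x+2$, and let
$$\mathcal L=\mathcal L_1\cup\{\pi_2(L):L\in\mathcal L_2\}\cup\{\pi_3(L):L\in\mathcal L_3\}.$$

We first check that $\mathcal L\in[E,I]$. Suppose $E$ is bounded. Every version of a member of $\mathcal L_1$ contains more than $a$ multiples of $3$. Every other member of $\mathcal L$ has at least $h$ elements. So each of its versions has more than $a$ elements in its own residue class and at most $a$ elements elsewhere. Suppose instead that $E$ is unbounded. Then all members are infinite, and almost all elements of a version lie in the member's residue class.

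In either case, a machine can determine in the limit which part of $\mathcal L$ the target belongs to, and run the machine for that part. For the second and third parts, it replaces numbers from other residue classes by $\#$, which deletes only intrusions. It translates data and grammars along $\pi_2$ or $\pi_3$. Thus $\mathcal L\in[E,I]$.

Now let $S$ be an $A$-r.e. store for $\mathcal L$. It is also a store for $\mathcal L_1$. So if $E$ is bounded, Claim 7 gives $K\le_T A$.

For $k=2,3$, form $S_k$ by taking each $e\in S$ with $W_e\subseteq\pi_k(N)$ and computing a grammar for $\pi_k^{-1}(W_e)$. The set $S_k$ is r.e. in $A\oplus K$. It is a store for $\mathcal L_k$, because $\pi_k$ carries versions to versions and a learner for $S$ can be pulled back along $\pi_k$.

If $\ell\ge2$, Claim 8 and (1) give $\emptyset''\le_T A\oplus K$. If $\ell\ge3$, Claim 9 then shows that $Q_\ell$ is r.e. in $A\oplus K$, and (1) gives $\emptyset^{(\ell)}\le_T A\oplus K$. When $E$ is bounded, $A\oplus K\equiv_T A$. This proves part (b). ∎ (Theorem 2)

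## 4 Conclusion

The theorems that prudence costs nothing depend on the accuracy of the data. With one intrusion or one omission, a machine can learn a class of finite languages that no learnable r.e. list of grammars covers. In such environments, prestorage is a substantive hypothesis about the class of natural languages.

For each finite error bound, Theorem 2 identifies exactly the oracles that remove the restriction. For unbounded errors, it does so among oracles that compute $K$. There we have shown that $A\ge_T\emptyset^{(\ell)}$ is sufficient and that $A\oplus K\ge_T\emptyset^{(\ell)}$ is necessary. We leave open whether an oracle that does not compute $K$ can suffice in an unbounded environment.
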